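# Convexity Barely Accelerates Non-Conflicting Gradient Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Ho and Yu (2026) proved that non-conflicting directions in the convex hull of the gradients approach Pareto stationarity at rate $O(T^{-1/2})$. For convex objectives they obtained $O(1/T)$ in function value, provided that every objective decreases at every step. We show that without this proviso almost the entire improvement is lost. For every $m\ge3$ and every constant step size covered by their theory, we construct $m$ smooth convex objectives and a non-conflicting run whose best iterate has error $\Omega(T^{-1/2-1/(2^m-2)})$, both in function value and in Pareto stationarity. We also prove that, at the standard step size, every non-conflicting run in the convex hull achieves $O(T^{-1/2-1/(14m^32^m)})$. Convexity therefore improves the worst-case exponent $1/2$ by $2^{-m}$, up to a factor polynomial in $m$.

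## 1 Introduction

Gradient-based multi-objective optimization (MOO) combines $m$ gradients into one update direction. A popular requirement is that the direction be *non-conflicting*, so that no objective increases to first order. With a constant step size, an objective can still increase to second order.

Hu, Ho and Yu (2026) give two general guarantees for directions in the convex hull of the gradients. Their Theorem 2 assumes non-conflict and yields the rate $O(T^{-1/2})$. It allows any such direction at each step, which justifies their Mixed Aggregator Scheduling (MAS). Their Theorem 3 assumes convexity and monotone descent, and yields $O(1/T)$. It is natural to expect that a small constant step makes the second-order increases harmless, so that the faster rate holds for all non-conflicting runs on convex problems.

In this work, we show that it does not, and we determine nearly exactly what convexity does provide. Our contributions are the following:

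- We construct convex problems on which a non-conflicting run has best-iterate error $\Omega(T^{-1/2-1/(2^m-2)})$ (Theorem 1). The run is a MAS schedule of $m$ dual-cone projections.
- We prove that convexity always improves the exponent $1/2$, by at least $1/(14m^32^m)$ (Theorem 2).
- We show that this improvement needs the convex hull condition. Without normalization, DualProj and UPGrad have rate $\Omega(T^{-1/2})$ on two strongly convex objectives (Theorem 3).

## 2 Related Works

**Rates for convex MOO.** Fliege et al. (2019) proved an $O(1/T)$ rate for MGDA, and Tanabe et al. (2023) proved it for the proximal gradient method. Both use monotone descent. The closest work is Hu et al. (2026). Their Appendix A invokes the convex rate for several rules because those rules are non-conflicting, while their Appendix B notes that monotonicity may require a smaller step or a line search. Theorem 1 shows that non-conflict alone does not support that inference.

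**Dual-cone projections.** Lopez-Paz and Ranzato (2017) introduced the projection of one task's gradient onto the dual cone of the others. Quinton and Rey (2024) average these projections in UPGrad and prove convergence to the Pareto front when the weights stay bounded.

**Lower bounds.** The rate $T^{-1/2}$ is optimal for one nonconvex objective (Carmon et al., 2020). The convex lower bounds we know of for non-conflicting runs come from single-objective problems and are no stronger than $\Omega(1/T)$ (Drori and Teboulle, 2014; see also Sampaio, 2025). Evron et al. (2022) study harmful task orderings without a non-conflict requirement. Boudou et al. (2026) show that non-affine aggregation destroys the monotonicity of the update operator.

**Borrowed ideas.** Our construction uses nested counters in the spirit of Klee and Minty (1972). Its repeated squaring of scales recalls the error-bound examples of Sturm (2000). The upper bound uses barycentric spanners (Awerbuch and Kleinberg, 2008). Theorem 3 uses the period-two oscillation familiar from the edge of stability (Cohen et al., 2021).

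## 3 Preliminaries

### 3.1 Convex Problems and Measures of Progress

Let $f=(f_1,\dots,f_m)$, $F=\sum_kf_k$, $g_k=\nabla f_k(w)$ and $J=[g_1,\dots,g_m]$. Let $\Delta$ be the probability simplex.

**Definition 1.** A pair $(f,w_0)$ belongs to $\mathcal C(m,L,R)$ if each $f_k$ is convex and $L$-smooth, and the set $\{F\le F(w_0)\}$ has diameter at most $R$.

We use the usual stationarity measure and function-value gap (Tanabe et al., 2023):
$$\gamma(w)=\min_{\lambda\in\Delta}\|J\lambda\|,\qquad u(w)=\sup_{w'}\min_k\,[f_k(w)-f_k(w')].$$
Suppose $F(w)\le F(w_0)$. Any $w'$ that dominates $w$ is then within distance $R$ of it, so convexity gives
$$u(w)\le R\,\gamma(w).\tag{1}$$
It therefore suffices to bound $u$ from below and $\gamma$ from above.

### 3.2 Non-Conflicting Runs

The dual cone is $\operatorname{cone}^*J=\{d:J^\top d\ge0\}$.

**Definition 2.** A run $w_{t+1}=w_t-\eta d_t$ is *admissible* if $d_t\in\operatorname{conv}J_t\cap\operatorname{cone}^*J_t$ for all $t$.

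Theorem 2 of Hu et al. gives $\min_{t<T}\gamma(w_t)=O(T^{-1/2})$ for admissible runs when $F$ is $(1/\eta)$-smooth. This always holds for $\eta\le1/(mL)$. If $f(w_t)$ also decreases monotonically, their Theorem 3 implies $u(w_T)\le R^2/(2\eta T)$.

We use the following $m$ aggregators and their normalized versions:
$$P_k(J)=\operatorname{proj}_{\operatorname{cone}^*J}(g_k),\qquad P_k^*(J)=P_k(J)/W,$$
where $W=\min\{\|\nu\|_1:\nu\ge0,\ \nu_k\ge1,\ J\nu=P_k(J)\}$. Such a $\nu$ exists by Moreau's decomposition. Every schedule of $P_1^*,\dots,P_m^*$ produces an admissible run.

## 4 The Convex Rate of Non-Conflicting Directions

All proofs are in Appendix A.

### 4.1 How slow a non-conflicting run can be

**Theorem 1 (Lower Bound).** Let $m\ge3$ and $0<\eta\le1/L$. There is $c=c(m,\eta L)>0$ such that, for every $T\ge1$ and $R>0$, some problem in $\mathcal C(m,L,R)$ on $\mathbb R^{m+1}$ and some schedule of $P_1^*,\dots,P_m^*$ satisfy
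$$R\,\gamma(w_t)\ \ge\ u(w_t)\ \ge\ c\,LR^2\,T^{-\frac12-\frac1{2^m-2}}\qquad\text{for all }t\le T.$$
In this problem the sum $F$ is also $L$-smooth. The same statement holds for $P_1,\dots,P_m$.

| Objectives $m$ | 3 | 4 | 5 | 10 |
|---|---|---|---|---|
| Lower bound | $T^{-2/3}$ | $T^{-4/7}$ | $T^{-8/15}$ | $T^{-256/511}$ |

The exponent does not depend on $\eta$, so no reduction of the step size by a fixed factor restores the $1/T$ rate.

The idea is simplest for $m=3$. Two objectives have slopes $+\epsilon$ and $-\epsilon$ in one coordinate, so each normally blocks the other. A step of length about $\sqrt\epsilon$ can raise one of them by order $\epsilon$ through curvature alone. The raised objective then stops blocking, and the other can drive the iterate a unit distance in $1/\epsilon$ steps. A third objective with slope about $\sqrt\epsilon$ powers $\epsilon^{-1/2}$ round trips, for a total of $\epsilon^{-3/2}$ steps.

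Each further objective recharges the previous one in the same way. The run then lasts for about $\epsilon^{-1}\epsilon^{-1/2}\epsilon^{-1/4}\cdots$ steps, with $m-1$ factors.

### 4.2 What convexity still guarantees

**Theorem 2 (Upper Bound).** Let $m\ge2$ and $0<\eta\le1/(mL)$. In every dimension, every admissible run on a problem in $\mathcal C(m,L,R)$ satisfies
$$\min_{t<T}\gamma(w_t)\le\frac{17mR}{\eta}\,T^{-\frac12-\frac1{14m^32^m}}.$$

The proof shows that the recharging above can be nested at most $m$ times. At each finer time scale, the weight vectors of the run are confined near a subspace of one dimension less.

**Corollary 1.** Fix $m\ge3$ and $\eta L\in(0,1/m]$. Let $\beta_m$ be the supremum of those $\beta$ for which the best-iterate error is $O(T^{-1/2-\beta})$, uniformly over admissible runs on $\mathcal C(m,L,R)$. Whether the error is measured by $\gamma$ or by $u$,
$$\frac1{14m^32^m}\le\beta_m\le\frac1{2^m-2}.$$

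### 4.3 Examples: DualProj and UPGrad

DualProj projects the mean gradient onto $\operatorname{cone}^*J$, and UPGrad is $\frac1m\sum_kP_k(J)$. Both are non-conflicting, but they can leave the convex hull. Hu et al. prove the rate $O(T^{-1/2})$ for both, and list better rates under strong convexity as future work.

**Theorem 3 (No Gain Without Normalization).** Fix DualProj or UPGrad, and a step size $\eta\in(0,1)$. There is $c>0$ such that, for every $T\ge1$, there are two objectives on $\mathbb R^2$ with $\frac12I\preceq\nabla^2f_k\preceq\frac32I$ and a point $w_0$ with $\|\nabla F(w_0)\|\le2$ for which
$$\min_{t\le T}\gamma(w_t)\ge c/\sqrt T.$$

## 5 Conclusion

The $O(T^{-1/2})$ guarantee for non-conflicting directions is nearly the best possible even on convex problems. The gain in the exponent is positive but exponentially small in the number of objectives. A guarantee of order $1/T$ must use more than non-conflict and the convex hull condition.

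Our results have two limitations. A factor $O(m^3)$ remains between the bounds on $\beta_m$, and we do not determine the rate for $m=2$. Also, Theorem 1 uses a worst-case schedule, so it leaves open the convex rates of normalized UPGrad, normalized DualProj and random schedules.

## Appendix A: Proofs of the Main Results

### A.1 Two standard facts about projections

**Lemma 1.**

(a) Let $p=g_k+\sum_l\mu_lg_l$ with $\mu\ge0$. Suppose that $p\perp g_l$ whenever $\mu_l>0$, and that $\langle p,g_l\rangle\ge0$ for all $l\ne k$. Then $p=P_k(J)$ and $W\le1+\|\mu\|_1$.

(b) Let the columns of $V$ be linearly independent with pairwise nonpositive inner products, and let $V^\top g\le0$. Then the projection of $g$ onto $\ker V^\top$ is $g+V\mu$ with $\mu\ge0$.

*Proof.* (a) Since $\langle p,g_k\rangle=\|p\|^2$, we have $p\in\operatorname{cone}^*J$. For $p'\in\operatorname{cone}^*J$, we have $\langle g_k-p,p'-p\rangle=-\sum_l\mu_l\langle g_l,p'\rangle\le0$.

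(b) Split $\mu=\mu^+-\mu^-$ into positive and negative parts. Since $V^\top V\mu=-V^\top g\ge0$, we get $0\le\langle V\mu^-,V\mu\rangle\le-\|V\mu^-\|^2$. Hence $\mu^-=0$. ∎

### A.2 Proof of Theorem 1

We work with step size $1$ and put $h=\eta L/(2m)$. The instance depends on a parameter $s\to0$. Constants in asymptotic notation may depend on $m$ and $h$.

**Step 1: the objectives.** Let $n=m-2$, and label the objectives $1,\dots,n,+,-$. Write $w=(x_1,\dots,x_{n+1},y,z)$, with unit vectors $e_i,e_y,e_z$ and the convention $e_0=e_{-1}=0$. Define
$$b_i=e_{i+1}-e_i-\tfrac12e_{i-1}\quad(0\le i\le n),\qquad b_+=e_y-e_z,\qquad b_-=e_z.$$
These vectors form a basis and have pairwise nonpositive inner products. Put $\rho_k=\langle b_k,w\rangle$ and $G_i=-\rho_i$. The quantities $G_0,\dots,G_{n-1}$ will serve as the digits of a counter.

Let
$$\Omega=\{w:\ |G_i|\le4m\text{ for all }i,\ |y|\le1,\ |z|\le1\},\qquad v=\textstyle\sum_{i=1}^{n+1}3^ie_i+2e_y+e_z.$$
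Let $\mathcal B$ be the ball about the origin of radius $R_1=\max_\Omega\|w\|+\|v\|+1$. This radius depends only on $m$.

For a small constant $\kappa$, the scales are
$$s_1=s,\qquad s_{i+1}=\kappa s_i^2,\qquad\epsilon=s_{n+1},$$
$$\omega_i=\frac{s_{i-1}}{20}\ \ (2\le i\le n),\qquad\omega_+=\frac{s_n}{10},\qquad\omega_-=\frac{a_+}{20},\qquad a_k=\frac{h\omega_k}4,\qquad\tau_\pm=\frac{3\epsilon^2}{a_\pm}.$$
Thus $s_i=o(a_i)$, $\epsilon=o(a_\pm)$ and $\tau_\pm=o(\epsilon)$. Define
$$q_i=s_ie_i\ \ (i<n),\qquad q_n=s_n(e_n-e_y),$$
$$q_+=\epsilon e_{n+1}+\tau_+(e_n+e_y),\qquad q_-=-\epsilon e_{n+1}+\tau_-(e_n+e_y+e_z).$$
For $k\ne1$, the ratio $\|q_k\|/(a_k\omega_k)$ is $O(\kappa)$. We fix $\kappa$ so that, for all small $s$,
$$a_k\omega_k\ge12mR_1\|q_k\|.\tag{2}$$

Let $\psi(D)=\int_0^D\min\{1,\max\{r,0\}\}\,dr$. Set $f_1=\langle q_1,w\rangle$ and, for $k\neq1$,
$$f_k=\langle q_k,w\rangle+a_k\omega_k\psi(D_k),\qquad D_k=\frac{\langle a_kb_k-q_k,w\rangle}{a_k\omega_k}.$$
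These functions are convex. They are $h$-smooth because $\|a_kb_k-q_k\|\le2a_k$. Their gradients are
$$g_k=(1-\theta)q_k+\theta a_kb_k,\qquad\theta=\psi'(D_k)\in[0,1].$$
On $\mathcal B$, inequality (2) gives $|D_k-\rho_k/\omega_k|\le1$. We distinguish two states:

- $f_k$ is *free* if $D_k\le0$. Then $g_k=q_k$ and $\rho_k\le\omega_k$. The condition $\rho_k\le-\omega_k$ ensures this state. We regard $f_1$ as always free.
- $f_k$ is *loaded* if $\rho_k\ge6\omega_k$. Then $g_k=a_kb_k$.

For $l<n$, the gradient $g_l$ is a nonnegative combination of $e_l$ and $b_l$. Hence, for $i\le n$,
$$p_1=\dots=p_{i-1}=0,\ \ p_i\ge0\quad\Longrightarrow\quad\langle p,g_l\rangle\ge0\ \text{ for all }1\le l<i.\tag{3}$$

For $2\le j\le n+1$, let $\phi=\phi^{(j)}$ be the unit vector supported on $x_j,\dots,x_{n+1}$ with $\phi_j>0$ and $\phi_{i+1}=\phi_i+\frac12\phi_{i-1}$ for $j\le i\le n$. Then $\phi_{n+1}\ge1/\sqrt m$ and $\langle b_{j-1},\phi\rangle=\phi_j$. The vector $\phi$ is orthogonal to every other $b_k$.

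A *step on $k$* is the update $w\leftarrow w-P_k(J)/W$. We use only the bounds $1\le W\le1+\|\mu\|_1$ of Lemma 1(a), so the proof also covers unnormalized steps.

**Step 2: freeing $f_\pm$.**

**Lemma 2.** Fix $k\in\{+,-\}$ and drop the subscript. Let $\hat b,\hat q$ be the projections of $b,q$ onto a fixed subspace, and suppose that
$$\tfrac13\le\|\hat b\|^2\le1,\qquad\langle\hat q,b\rangle=\tau,\qquad|\hat q_{n+1}|\ge\epsilon/(2m).$$
Start from $\rho\in[6\omega,21\omega]$, and repeatedly subtract $(\theta a\hat b+(1-\theta)\hat q)/W$ from $w$, where $1\le W\le C=O(1)$. As long as the iterates stay in $\mathcal B$, the value $\rho$ decreases and remains at least $-3\omega$. After $O(\log(1/\epsilon))$ steps, the objective is free and stays free.

*Proof.* We have
$$\langle ab-q,a\hat b\rangle\ge a^2/3-3\epsilon^2\ge a^2/4,\qquad\langle ab-q,\hat q\rangle\ge3\epsilon^2-\|q\|^2\ge\epsilon^2.$$
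Each step therefore lowers $D$ by at least $\max\{\theta a^2/4,\epsilon^2\}/(Ca\omega)$. While $0<D\le22$ we have $\theta\ge D/22$, so $D$ shrinks by a factor of at most $1-h/(352C)$. After $O(\log(1/\epsilon))$ steps, the $\epsilon^2$ term makes $D$ nonpositive. It keeps decreasing afterwards.

Each step lowers $\rho$ by a positive amount at most $a\le\omega$. Hence $\rho\ge-2\omega$ when the objective first becomes free. From then on the motion is along $-\hat q$, and $x_{n+1}$ changes by at most $2R_1$. The further drop in $\rho$ is at most $4mR_1\tau/\epsilon=12mR_1\epsilon/a\le\omega$, by (2). ∎

**Step 3: the schedule.** The run consists of cycles. Each cycle starts in a state satisfying
$$\rho_+\in[7\omega_+,11\omega_+],\quad\rho_-\in[7\omega_-,21\omega_-],\quad G_n\in[\tfrac32,3],\quad G_i\in[-1,3]\ \ (i<n).\tag{4}$$
Initially $\rho_\pm=7\omega_\pm$, $G_n=2$, and $G_i=1$ for $i<n$. We start a new cycle as long as $G_0<2$.

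The *index* of a cycle is the least $j\in\{2,\dots,n+1\}$ such that $G_i\ge2$ for all $j-1\le i\le n-1$. The cycle is a *carry* if $j\le n$. It consists of five moves. In each, Lemma 1(a) identifies the stated vector $p$ as the required projection.

*Move A (carries only): load $f_n,\dots,f_j$.* For $i=n,n-1,\dots,j$ in turn, proceed as follows. The objectives $f_{i+1},\dots,f_n$ and $f_\pm$ are already loaded.

First step on $i$ while $\rho_i<-2\omega_i$, so that $f_i$ is free. Let $\hat e$ be the projection of $e_i$ orthogonal to $b_{i+1},\dots,b_n$. By Lemma 1(b), $\hat e=e_i+\sum_{l>i}\mu_lb_l$ with $\mu\ge0$. We take $p=s_i\hat e$. For $i=n$, the required representation is $s_ne_n=q_n+s_nb_++s_nb_-$.

This $p$ is orthogonal to the gradients of $f_{i+1},\dots,f_n,f_\pm$. Statement (3) covers the others, because $\hat e_i=\|\hat e\|^2\in(0,1]$. Also $\langle b_i,\hat e\rangle\le-1$, and the steps have length $o(\omega_i)$. So after finitely many steps $\rho_i\in[-2\omega_i,-\omega_i]$. The only other coordinate $\rho_k$ that changes is $\rho_{i-1}$, and $G_{i-1}$ rises by at most the starting value of $G_i$.

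Next take one step on $i-1$. This objective is free because $G_{i-1}\ge2$. The vector $p=s_{i-1}e_{i-1}$ is orthogonal to $q_i,b_{i+1},\dots,b_n,b_\pm$, and (3) applies. Here $W=1$. The step brings $\rho_i$ into $[8\omega_i,9\omega_i]$, lowers $G_{i-1}$ by $s_{i-1}$, and raises $G_{i-2}$ by $s_{i-1}$.

Each round of this move starts with $G_i$ at most $4$ larger than the starting value in the previous round. Hence all $G_i$ stay below $4m$.

*Move B: step on $-$ until $G_{j-1}\le1$.* The move starts with $G_{j-1}\ge\frac32$. The objective $f_{j-1}$ is free, and $f_j,\dots,f_n,f_+$ are loaded. We project orthogonally to the gradients of these objectives, obtaining $p=\theta a_-\hat b+(1-\theta)\hat q$.

Without a carry,
$$\hat b=\tfrac13(e_n+e_y+e_z)=b_-+\tfrac23b_++\tfrac13(e_n-e_y),\qquad\hat q=q_-.$$
With a carry,
$$\hat b=\tfrac12(e_y+e_z)=b_-+\tfrac12b_+,\qquad\hat q=-(\epsilon\phi_{n+1}-\tau_-\phi_n)\phi+\tau_-(e_y+e_z).$$
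In the second case we must check the signs of the multipliers in $\hat q$. The vector $q_-+\frac\epsilon3b_n$ has inner product $-\epsilon/4-\tau_-$ with $b_n$. If $j<n$, it has inner product $\tau_--\epsilon/6$ with $b_{n-1}$. Its inner products with the remaining vectors among $e_{j-1},b_j,\dots,b_n,b_+$ are also nonpositive. So Lemma 1(b) writes $\hat q-q_-$ as a nonnegative combination of these vectors, with coefficients $O(\epsilon)$.

In both cases $W=O(1)$, and (3) with $i=j-1$ covers the remaining objectives. Lemma 2 applies. Its first $O(\log(1/\epsilon))$ steps have total length $o(1)$, and each later step lowers $G_{j-1}$ by $\Theta(\epsilon)$. The move therefore ends with $f_-$ free, $\rho_-\in[-3\omega_-,\omega_-]$ and $G_{j-1}=1-o(1)$.

*Move C: take one step on $+$.* Without a carry, $p=a_+(b_++\frac12(e_n-e_y))$. With a carry, $p=a_+b_+$. In both cases $p$ is orthogonal to $g_n$ and $q_-$, statement (3) applies with $i=n$, and $W\le2$.

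The step raises $\rho_-$ by $a_+/W\in[10\omega_-,20\omega_-]$, so $\rho_-\in[7\omega_-,21\omega_-]$. It lowers $\rho_+$ by at most $2a_+\le\omega_+$, so $f_+$ stays loaded.

*Move D: step on $+$ until $G_n\ge2$.* Now $p=\theta a_+\hat b+(1-\theta)q_+$, where
$$\hat b=\begin{cases}\frac12(e_n+e_y)=b_++b_-+\frac12(e_n-e_y)&\text{without a carry,}\\ e_y=b_++b_-&\text{with a carry.}\end{cases}$$
These are projections orthogonal to $\{b_-,q_n\}$ and to $\{b_-\}$, respectively. Again $W=O(1)$, statement (3) applies with $i=n$, and the hypotheses of Lemma 2 hold.

It remains to check that $p$ does not conflict with $f_n$.

- The term $q_+$ never conflicts, since $\langle q_+,q_n\rangle=0$ and $\langle q_+,b_n\rangle=\epsilon-\tau_+>0$.
- Without a carry, $G_n\ge1-o(1)$. So $f_n$ is free and $\hat b\perp g_n$.
- With a carry, the term $\hat b$ is present for only $O(\log(1/\epsilon))$ steps. Meanwhile $\rho_n$ drops by $O(\epsilon\log(1/\epsilon))=o(\omega_n)$. So $f_n$ stays loaded and $\hat b\perp g_n$.

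The move starts with $G_n\le1$. Each step raises $G_n$ by at most $\epsilon$, and by $\Theta(\epsilon)$ once $f_+$ is free. The move is therefore finite and takes **at least $1/\epsilon$ steps**. It ends with $f_+$ free and $\rho_+\in[-3\omega_+,\omega_+]$.

*Move E: take one step on $n$.* The objective $f_n$ is free. The vector $p=q_n$ is orthogonal to $q_+$ and $b_-$, and (3) applies. Here $W=1$, and $\rho_+$ rises by $s_n=10\omega_+$.

**Step 4: the length of the run.** In Moves C to E, and in Move B without a carry, the only digit that changes is $G_{n-1}$. It rises by the decrease in $x_n$. In Moves B and D, that decrease is at most the decrease in $\rho_-$ and $\rho_+$, respectively. The total is at most
$$24\omega_-+a_+/2+14\omega_++s_n\le3s_n.$$
Consequently, a cycle of index $j$:

- leaves $G_0,\dots,G_{j-3}$ unchanged;
- raises $G_{j-2}$ by an amount in $[0,3s_{j-1}]$;
- resets $G_{j-1},\dots,G_{n-1}$ to values in $[-1,\frac32]$.

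The digit $G_{j-2}$ was below $2$, by the minimality of $j$ or by the stopping rule. So (4) is restored. By induction, all iterates lie in $\Omega$.

Suppose the run stops, and let $N_j$ be the number of cycles of index $j$. Then $N_2\ge1/(6s_1)$. A cycle of index $j\le n$ needs $G_{j-1}\ge2$, and it resets that digit. Since the previous reset, or the start, there must have been at least $1/(6s_j)$ cycles of index $j+1$. Hence $N_{j+1}\ge N_j/(6s_j)$. Whether or not it stops, the run has at least
$$\frac1\epsilon\prod_{i=1}^n\frac1{6s_i}=\Theta\big(s^{-(2^{n+1}-1)}\big)\tag{5}$$
steps.

**Step 5: every iterate has gap $\Omega(\epsilon)$.** We use two observations about moving from $w$ to $w'$ within $\mathcal B$.

(i) If both $\langle q_k,\cdot\rangle$ and $a_k\rho_k$ drop by at least $\alpha$, then so does $f_k$. Indeed, $g_k$ is always a convex combination of $q_k$ and $a_kb_k$. For $k=1$, only the first condition is needed.

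(ii) If $f_k$ is loaded at $w$ and $\rho_k$ drops by at least $2\omega_k$, then $f_k$ drops by at least $a_k\omega_k\ge\epsilon$. Indeed, $f_k(w)=a_k(\rho_k(w)-\omega_k/2)$, whereas
$$f_k(w')\le\max\{\langle q_k,w'\rangle,\,a_k\rho_k(w')\}\le a_k(\rho_k(w)-2\omega_k).$$

Note that $\langle b_k,v\rangle\ge1$ for all $k$, and $\langle q_k,v\rangle\ge\epsilon$ for all $k\ne-$.

At an iterate where a step of Move A, D or E is taken, $f_-$ is loaded. Take $w'=w-v$. Observation (ii) applies to $f_-$, and (i) applies to all other objectives. So $u(w)\ge\epsilon$.

At an iterate of Move B or C, take
$$w'=w+\tfrac18\phi-c_0v,\qquad c_0=\frac1{16\sqrt m\,\|v\|}.$$
Every objective drops by $\Omega(\epsilon)$:

- For $f_j,\dots,f_n,f_+$, use (ii).
- For $f_1,\dots,f_{j-2}$, use (i).
- The objective $f_{j-1}$ is free at both points, since $G_{j-1}(w')\ge\frac14$. As $q_{j-1}\perp\phi$, it drops by at least $c_0\epsilon$.
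- For $f_-$, use (i). Here $x_{n+1}$ rises by at least $1/(16\sqrt m)$, $\tau_-=o(\epsilon)$, and $\rho_-$ drops by $c_0$.

**Step 6: rescaling.** Add $\frac h2\operatorname{dist}(w,\mathcal B)^2$ to every objective. This changes nothing on $\mathcal B$, and the objectives are now convex and $2h$-smooth. The original gradients are $O(s)$ everywhere, so for small $s$ the set $\{F\le F(w_0)\}$ lies in $2\mathcal B$.

Put $r=R/(4R_1)$ and replace $f_k(w)$ by $(r^2/\eta)f_k(w/r)$. Each objective becomes $(L/m)$-smooth, and the problem lies in $\mathcal C(m,L,R)$. The points $rw_t$ form a run with step size $\eta$, and their gaps are $\Omega(LR^2\epsilon)$.

By (5), a choice $s=\Theta(T^{-1/(2^{n+1}-1)})$ with a sufficiently small constant gives more than $T$ steps. Then $\epsilon=\Theta(s^{2^n})$, and
$$\frac{2^n}{2^{n+1}-1}=\frac12+\frac1{2^m-2}.$$
Finally, all our directions satisfy $\langle d_t,\nabla F(w_t)\rangle\ge\|d_t\|^2$. So $F$ does not increase along the run, and (1) applies. ∎

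### A.3 Proof of Theorem 2

Write $d_t=J_t\lambda_t$ with $\lambda_t\in\Delta$, and set
$$r_t=\frac{\eta\|d_t\|}R,\qquad Y_t=\frac{\eta f(w_t)}{R^2},\qquad\xi_t=\frac{\eta^2J_t^\top d_t}{R^2}\ge0,\qquad v_t=\|\xi_t\|_1.$$
Then $r_t^2=\langle\lambda_t,\xi_t\rangle\le v_t$. Convexity, smoothness and $\eta L\le1/m$ give
$$\xi_t-\tfrac{r_t^2}{2m}\mathbf 1\le Y_t-Y_{t+1}\le\xi_t.\tag{6}$$
Hence $\langle\mathbf1,Y_t-Y_{t+1}\rangle\ge v_t/2$, and the run stays in $\{F\le F(w_0)\}$. Using $F(w_0)-\min F\le mLR^2/2$ and the convexity of $\langle\lambda_t,f\rangle$, we obtain, for all $t,t'$,
$$\sum_tv_t\le1,\qquad\|Y_t-Y_{t+1}\|\le2v_t,\qquad\langle\lambda_t,Y_t-Y_{t'}\rangle\le r_t.\tag{7}$$

For a set $I$ of times, define its *energy* $E(I)=\sum_{t\in I}r_t^2$, and let $v(I)=\sum_{t\in I}v_t$. Every nonempty interval $I=[a,b)$ satisfies
$$E(I)\le2m\max_{t\in I}|\langle\lambda_t,Y_a-Y_b\rangle|.\tag{8}$$
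To see this, choose for each $k$ a vector $\lambda_t$, $t\in I$, with the largest $k$th coordinate. Let $\bar\lambda$ be the sum of these $m$ vectors. Then $\|\bar\lambda\|_1=m$ and $\bar\lambda\ge\lambda_t$ for all $t\in I$. By (6), $\langle\bar\lambda,Y_t-Y_{t+1}\rangle\ge r_t^2/2$. Summing over $I$ gives (8).

Fix $0<\delta\le1/(6m)$ and let $\vartheta_j=\delta^{j+1}$. Call a set of times *$j$-flat* if its vectors $\lambda_t$ all lie within distance $\vartheta_j$ of one linear subspace of dimension at most $j$. Every set is $m$-flat. Only the empty set is $0$-flat, since $\|\lambda_t\|\ge1/\sqrt m$.

**Lemma 3.** Let $B$ be finite and $j$-flat, and let $C\subseteq B$ fail to be $(j-1)$-flat. There are $t_1,\dots,t_j\in C$ such that, for all $t\in B$ and $Y\in\mathbb R^m$,
$$|\langle\lambda_t,Y\rangle|\le\frac{3m}{\vartheta_{j-1}}\Big(\max_i|\langle\lambda_{t_i},Y\rangle|+\vartheta_j\|Y\|\Big).$$

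*Proof.* Let $U$ be the subspace for $B$, and $\Pi$ the projection onto it. Necessarily $\dim U=j$. For each unit vector $e\in U$, some $\lambda_t$ with $t\in C$ is farther than $\vartheta_{j-1}$ from $U\cap e^\perp$. For this $t$, we have $|\langle\lambda_t,e\rangle|\ge\vartheta_{j-1}/2$. In particular, the vectors $\Pi\lambda_t$, $t\in C$, span $U$.

Choose $t_1,\dots,t_j\in C$ to maximize the volume spanned by the $\Pi\lambda_{t_i}$. By Cramer's rule, each $\Pi\lambda_t$ with $t\in C$ is a combination of them with coefficients in $[-1,1]$. Therefore
$$\tfrac12\vartheta_{j-1}\|\Pi Y\|\le j\max_i|\langle\lambda_{t_i},\Pi Y\rangle|\le j\big(\max_i|\langle\lambda_{t_i},Y\rangle|+\vartheta_j\|Y\|\big).$$
The claim follows from $|\langle\lambda_t,Y\rangle|\le\|\Pi Y\|+\vartheta_j\|Y\|$. ∎

Call an interval *idle* if $E(I)\le66m^2\delta\,v(I)$. A minimal subfamily of idle intervals with the same union covers each time at most twice. So the union of all idle intervals in $[0,T)$ has energy at most $132m^2\delta$.

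**Reducing the dimension.** We proceed in stages $j=m,\dots,1$. Stage $j$ starts with at most $N_j$ disjoint $j$-flat intervals, called *blocks*. Initially the only block is $[0,T)$, and $N_m=1$.

Put $\sigma=\delta^{3m^3}/N_j$, and call a step *large* if $v_t>\sigma^2$. There are at most $\sigma^{-2}$ large steps. Every other step has $r_t\le\sigma$.

Assign time $t$ to the *cell* numbered $\lfloor v([0,t))/\sigma\rfloor$. A *chunk* is the set of non-large steps in one block and one cell. Its energy is at most $2\sigma$. Call a chunk *full* if it is not $(j-1)$-flat.

Partition $\Delta$ by a grid into at most $(2\sqrt m/\vartheta_j)^m\le\delta^{-(m+2)m}$ parts of diameter at most $\vartheta_j$. The *type* of a full chunk is the list of parts containing the vectors $\lambda_{t_1},\dots,\lambda_{t_j}$ from Lemma 3. There are at most $\delta^{-(m+2)m^2}$ types.

Fix a block and a type, and consider the first and last full chunks of that type in the block. Let their selected times be $t_i$ and $t_i'$. There are two cases.

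*Case 1: their cell numbers differ by at least $1+1/\vartheta_j$.* Let $I=[a,b)$ be the smallest interval containing both chunks. Then $\sigma\le\vartheta_jv(I)$. Apply the last inequality of (7) at $t_i$ and at $t_i'$. Since $\|\lambda_{t_i}-\lambda_{t_i'}\|\le\vartheta_j$, this gives
$$|\langle\lambda_{t_i},Y_{t_i}-Y_{t_i'}\rangle|\le\sigma+2\vartheta_jv(I).$$
Also $\|Y_a-Y_{t_i}\|\le2\sigma$ and $\|Y_b-Y_{t_i'}\|\le4\sigma$. Hence $|\langle\lambda_{t_i},Y_a-Y_b\rangle|\le9\vartheta_jv(I)$. Lemma 3 and (8) now yield
$$E(I)\le2m\cdot\frac{3m}{\vartheta_{j-1}}\cdot11\vartheta_jv(I)=66m^2\delta\,v(I).$$
So all full chunks of this type in the block lie in an idle interval.

*Case 2: their cell numbers differ by less than $1+1/\vartheta_j$.* Then there are at most $3/\vartheta_j$ such chunks, and we discard them. Over all blocks and types, the discarded energy is at most
$$N_j\cdot\delta^{-(m+2)m^2}\cdot3\delta^{-(m+1)}\cdot2\sigma\le6\delta^2\le\delta.$$

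Now cut the blocks at the large steps and at the cell boundaries. The pieces lying in chunks that are not full are $(j-1)$-flat intervals. They form the blocks of the next stage. Their number is at most
$$N_j+\sigma^{-2}+\sigma^{-1}\le3\sigma^{-2}=:N_{j-1}.$$

**Conclusion.** No blocks remain after stage $1$. The numbers $M_j=3\delta^{-6m^3}N_j$ satisfy $M_{j-1}=M_j^2$ and $M_m\le\delta^{-7m^3}$. Hence $N_0\le\delta^{-Q}$, where $Q=7m^32^m$.

The thresholds $\sigma$ decrease from stage to stage, so at most $\delta^{-Q}$ steps are ever large. Every other step was discarded or lies in an idle interval. These steps have total energy at most $133m^2\delta$.

Take $\delta=(T/2)^{-1/Q}$. If $\delta\le1/(6m)$, then at least $T/2$ steps are never large, and so
$$\min_{t<T}r_t^2\le266m^2\delta/T.$$
If $\delta>1/(6m)$, the same inequality follows from $\sum_tr_t^2\le1$. The theorem follows because $\gamma(w_t)\le Rr_t/\eta$ and $\sqrt{266}\cdot2^{1/(2Q)}\le17$. ∎

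### A.4 Proof of Theorem 3

Let $\iota=0$ for DualProj and $\iota=1$ for UPGrad. Choose $x_0\in(0,\frac12)$ with
$$\frac1{x_0}+\frac\iota{1-x_0}=\frac4\eta.$$
Consider the gradients $g_1=(x-1,(1+\chi)y)$ and $g_2=(x,y)$, for $(x,y,\chi)$ near $(x_0,0,0)$. Both $\langle g_1,g_2\rangle$ and $\langle g_1+g_2,g_2\rangle$ are negative. Computing the projections gives
$$d=\frac{y(1+\chi x)}2\left[\frac{(-y,\,x)}{\|g_2\|^2}+\iota\,\frac{((1+\chi)y,\,1-x)}{\|g_1\|^2}\right].$$
Thus $d=(O(y^2),\,yH(x,y,\chi))$, where $H$ is smooth and even in $y$, and
$$H(x,0,\chi)=\frac{1+\chi x}2\Big(\frac1x+\frac\iota{1-x}\Big).$$
At $(x_0,0,0)$ we have $H=2/\eta$ and $\partial_\chi H>0$. The implicit function theorem gives a smooth function $\chi(x,\epsilon)$ near $(x_0,0)$ with $\chi(x_0,0)=0$ and $H(x,\epsilon,\chi(x,\epsilon))=2/\eta$.

Let $\zeta$ be a smooth cutoff that equals $1$ on $[-1,1]^2$ and vanishes outside $[-2,2]^2$. For $0<\epsilon\le\delta/2$, define
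$$f_1=\tfrac12\big((x-1)^2+y^2\big)+\tfrac12(y^2-\epsilon^2)\,\chi(x,\epsilon)\,\zeta\Big(\frac{x-x_0}\delta,\frac y\delta\Big),\qquad f_2=\tfrac12(x^2+y^2).$$
On the support of the cutoff, the function $(y^2-\epsilon^2)\chi$ is $O(\delta^3)$. Its first derivatives are $O(\delta^2)$ and its second derivatives are $O(\delta)$. Hence $\nabla^2f_1=I+O(\delta)$. Fix $\delta$ small enough that the stated Hessian bounds hold and $|\chi|\le\frac12$ on this support.

Start at $w_0=(x_0,\epsilon)$, where $\|\nabla F\|\le2$. While $|x-x_0|\le\delta$ and $|y|=\epsilon$, the gradients are exactly those considered above. Each step then replaces $y$ by $-y$ and changes $x$ by $O(\epsilon^2)$. This continues for $\Omega(\epsilon^{-2})$ steps.

Throughout, the second coordinates of $g_1$ and $g_2$ have the same sign and magnitude at least $\epsilon/2$. So $\gamma(w_t)\ge\epsilon/2$. Taking $\epsilon$ to be a small constant multiple of $T^{-1/2}$ completes the proof. ∎
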